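\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{paralist,dsfont}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Sgrp}{\mathcal{S}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Comp}{\mathcal{C}(s^*,\mathcal{M}^*)}
\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\operatorname{P}}
\newcommand{\expec}{\operatorname{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\FGM}{\textsc{fgm}}
\newcommand{\1}{\mathds{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Exact and approximate computation of the bivariate rank likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

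\begin{abstract}
Two rankings of $n$ objects are induced by latent grades whose dependence is described by a copula. For the Farlie--Gumbel--Morgenstern family, Guillotte, Perron and Segers expressed the probability of the rankings as a polynomial in the copula parameter, through sums with superexponentially many terms. The cost of this polynomial is reduced here to $O(n^2 2^n)$ operations, and computing it is shown to be \#P-hard. Computing the predictive distribution of a partially observed ranking is \#P-hard too. In contrast, both can be approximated to any relative error in randomized polynomial time, for every ranking and every parameter value. The approximation extends to all copulas whose log-density has a Lipschitz gradient, including the Frank and Plackett families, and comes with a polynomial-time sampler for the predictive distribution. The order of smoothness is sharp: if Lipschitz continuity is relaxed to H\"older continuity of any smaller exponent, then approximation within a factor $\exp(n^{1-\eps})$ becomes NP-hard.
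\end{abstract}

\maketitle

\section{Introduction}

A recommender system has to guess how a user would order objects that the user has not yet seen. In the model of \citet*{GPS18}, an expert ranks $n$ objects and the user ranks $m$ of them. Both rankings come from latent continuous grades, and the two grades of an object are linked by a copula with parameter $\theta$. Label the objects in the expert's order and let $S$ be the user's complete ranking. Inference and prediction then rest on the probabilities
\begin{equation}
\label{eq:rl}
  \prob_\theta(S=s),
\end{equation}
where $s$ is a permutation of $\{1,\ldots,n\}$, and on their sum over the $n!/m!$ permutations that agree with what the user has reported.

As a function of $\theta$, the probability \eqref{eq:rl} is the rank likelihood studied by \citet{Hoff07} and \citet*{HNW14}. In combinatorics it is the density of the pattern $s$ in a permuton; see \citet{Hoppen13}, \citet{Grubel22} and \citet*{BFW26}, and see \citet{BG26} for tests built on such probabilities. It is an integral in dimension $2n$ and is typically of order $e^{O(n)}/n!$, so that an approximation is useful only if its relative error is small.

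The main theorem of \citet[Theorem~4.1]{GPS18} evaluates \eqref{eq:rl} for the Farlie--Gumbel--Morgenstern (\FGM) family, as a polynomial in $\theta$ with explicit coefficients. It has two limitations. The sums that define the coefficients have up to $(n+1)^{n-1}$ terms, and the family only reaches values of Kendall's tau between $-2/9$ and $2/9$. For larger $n$ and other families, those authors use Monte Carlo algorithms, for which no bounds on the running time are given. For the Gaussian copula, \eqref{eq:rl} is the normal probability of a convex cone, a setting to which log-concave integration \citep{AK91} applies directly. For the \FGM\ family and for general smooth copulas, we are not aware of an earlier polynomial-time guarantee or hardness result.

Our first aim is to find out how far the exact formula can be simplified. We obtain a version that costs $O(n^2 2^n)$ operations, and we prove that no version can be evaluated in polynomial time unless every counting problem in \#P can. The reduction works modulo many primes, as does the one of \citet{BW91} for linear extensions of partial orders. Increasing blocks of length $-1$ modulo a prime, which we also use, appear in the work of \citet{DP18} on orders of dimension two.

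Our second aim is to remove both limitations at the price of an arbitrarily small relative error. Ranks do not depend on the margins, so we may choose the margins freely. It turns out that every \FGM\ copula has a log-concave density once it is given cosine margins. A piecewise version of this change of margins works for every copula whose log-density has a Lipschitz gradient, and it writes \eqref{eq:rl} as a sum of polynomially many log-concave integrals. These are evaluated with the volume algorithm of \citet*{DFK91}. Splitting a measure into tractable pieces along a few directions is a familiar device for mean-field spin systems; see for example \citet*{KLR22}. Finally, we show that no lower order of H\"older smoothness is sufficient.

\section{Rank likelihood and predictive distribution}
\label{S:RL}

\subsection{Compatible rankings}

Write $\Sgrp_n$ for the set of permutations of $\mathcal{N}=\{1,\ldots,n\}$, and put
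\[
  \Ord_n=\{u\in\reals^n : 0<u_1<\cdots<u_n<1\}.
\]
Consider $n$ independent pairs of grades with copula density $c$. Without loss of generality their margins are uniform. Ranks are counted in increasing order, and $S(i)$ is the user's rank of the object to which the expert gives rank $i$.

An incomplete ranking consists of a set $\mathcal{M}^*=\{i_1<\cdots<i_m\}\subset\mathcal{N}$ and a permutation $s^*\in\Sgrp_m$. The rankings compatible with it form the set
\[
  \Comp=\{s\in\Sgrp_n : \rank(s(i_1),\ldots,s(i_m))=s^*\}.
\]
We allow $m=n$, in which case $\Comp=\{s^*\}$, and $m=1$, in which case $\Comp=\Sgrp_n$.

The expert's ordered grades $u_1<\cdots<u_n$ have density $n!$ on $\Ord_n$. Given these, the user's grades are independent with densities $c(u_i,\cdot)$. Integrating out the grades of the objects outside $\mathcal{M}^*$ gives
\begin{equation}
\label{eq:integral}
  \prob\{S\in\Comp\}
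  = n!\int_{\Ord_n\times\Ord_m}\prod_{l=1}^m c(u_{i_l},v_{s^*(l)})\,\diff u\,\diff v.
\end{equation}
For $m=n$, this is Theorem~2.2 of \citet{GPS18}:
\begin{equation}
\label{eq:expectation}
  \prob(S=s)=\frac{1}{n!}\expec\Bigl\{\prod_{i=1}^n c(U_i,V_{s(i)})\Bigr\}.
\end{equation}
Here and below, $U$ and $V$ are independent and uniform on $\Ord_n$, that is, they are vectors of uniform order statistics.

\subsection{Predictive distribution}

Given a family of densities $(c_\theta:\theta\in\Theta)$ and a prior $\Pi$, put $\prob_\Pi=\int\prob_\theta\,\Pi(\diff\theta)$. The predictive distribution of the complete ranking is
\begin{equation}
\label{eq:pred}
  p(s)=\frac{\prob_\Pi(S=s)}{\prob_\Pi\{S\in\Comp\}},\qquad s\in\Comp.
\end{equation}

We are interested in the cost of \eqref{eq:integral} and \eqref{eq:pred} for the worst ranking of a given size. Rankings are given as lists of their values, and hardness refers to polynomial-time Turing reductions. In upper bounds, an operation is an arithmetic operation or comparison, a uniform random draw, or an evaluation of $c$ or of an elementary function. All proofs are collected in the Appendix.

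\section{Farlie--Gumbel--Morgenstern copula family}
\label{S:FGM}

\subsection{Rank likelihood}

In this section,
\[
  c_\theta(u,v)=1+\theta(2u-1)(2v-1),\qquad \theta\in[-1,1].
\]
By Theorem~4.1 of \citet{GPS18}, we have $\prob_\theta(S=s)=\sum_{j=0}^{n-1}c_j(s)\,\theta^j$ for certain rational coefficients $c_j(s)$. We first rewrite them using the classical product moments of uniform order statistics \citep{DN03}. Let $(x)_k=x(x+1)\cdots(x+k-1)$, with $(x)_0=1$. For $B=\{i_1<\cdots<i_k\}\subset\mathcal{N}$ and $s\in\Sgrp_n$, put
\[
  w(B)=\prod_{l=1}^k(i_l+l-1),
  \qquad
  W_j(s)=\sum_{A\subset\mathcal{N},\,|A|=j}w(A)\,w(s(A)).
\]

\begin{theorem}
\label{thm:formula}
For $s\in\Sgrp_n$ and $j=0,\ldots,n-1$,
\begin{equation}
\label{eq:cj}
  c_j(s)=\frac{1}{n!}\sum_{|A|=j}D(A)\,D(s(A)),
  \qquad
  D(A)=\sum_{B\subset A}\frac{(-1)^{|A|-|B|}\,2^{|B|}\,w(B)}{(n+1)_{|B|}}.
\end{equation}
All coefficients can be computed in $O(n^2 2^n)$ operations. Moreover, $n!\,\{(n+1)_j\}^2c_j(s)$ is an integer, and
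\begin{equation}
\label{eq:congruence}
  n!\,\{(n+1)_j\}^2\,c_j(s)\equiv 4^j\,W_j(s)\pmod{n+j}.
\end{equation}
\end{theorem}

\subsection{Hardness of exact evaluation}

The congruence \eqref{eq:congruence} lets us encode a counting problem in a ranking. If a prime divides $n+j$, then only those sets $A$ matter modulo that prime for which none of the factors of $w(A)\,w(s(A))$ is divisible by it. With a suitable $s$, these constraints single out the perfect matchings of a given bipartite graph.

\begin{theorem}
\label{thm:hard}
Consider the \FGM\ family.
\begin{compactenum}[(i)]
\item Computing $c_j(s)$ from $s$ and $j$ is \#P-hard, even if $j$ is restricted to be even. Consequently, computing $\prob_\theta(S=s)$ from $s$ and a rational $\theta\in[-1,1]$ is \#P-hard.
\item Fix a prior $\Pi$ on $[-1,1]$, other than the point mass at zero, whose moments are rational and computable in time polynomial in their order. Then computing $\prob_\Pi\{S\in\Comp\}$ is \#P-hard, and so is computing the predictive probability $p(s)$.
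\end{compactenum}
\end{theorem}

Part (ii) covers the Beta priors of \citet{GPS18} with rational shape parameters. It also covers the point mass at any rational $\theta\ne0$. Exact prediction is therefore hard even when the parameter is known and the dependence is arbitrarily weak.

\subsection{Log-concavity}

For $\theta\ne0$, the density $c_\theta$ has a saddle point at the centre of the square and is not log-concave. Now give both grades the marginal density $\frac12\cos a$ on $I=(-\pi/2,\pi/2)$. Their joint density becomes $h_\theta/4$, where
\[
  h_\theta(a,b)=(1+\theta\sin a\sin b)\cos a\cos b,\qquad (a,b)\in I^2.
\]

\begin{lemma}
\label{lem:logconcave}
For every $\theta\in[-1,1]$, the function $\log h_\theta$ is concave on $I^2$.
\end{lemma}

The lemma includes the values $\theta=\pm1$, at which $c_\theta$ vanishes in two corners. No truncation of the parameter set will thus be needed below.

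\section{Algorithms}
\label{S:algo}

\subsection{Piecewise cosine margins}

For stronger dependence, we cut the unit interval into $k$ equal cells and change the margin within each cell. For $r=1,\ldots,k$, the function
\[
  \phi_r(a)=\frac{2r-1+\sin a}{2k},\qquad a\in I,
\]
maps $I$ increasingly onto the $r$th cell. We call a copula density $c$ \emph{$k$-regular} if $e^{-k}u(1-u)\le c(u,v)\le e^k$ on $(0,1)^2$ and if, for all $r,r'\in\{1,\ldots,k\}$, the function
\begin{equation}
\label{eq:h}
  h_{r,r'}(a,b)=c\bigl(\phi_r(a),\phi_{r'}(b)\bigr)\cos a\cos b
\end{equation}
is log-concave on $I^2$. As $k$ grows, the first factor in \eqref{eq:h} flattens out, while the curvature supplied by the cosines stays the same.

\begin{lemma}
\label{lem:regular}
\begin{compactenum}[(i)]
\item Every \FGM\ density is $1$-regular.
\item Let $c$ be a positive copula density on $[0,1]^2$ such that the gradient of $\log c$ is Lipschitz with constant $K$. Then $c$ is $k$-regular for every integer $k\ge\max(1,K)$.
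\end{compactenum}
\end{lemma}

Part (ii) applies to every density that is positive and twice continuously differentiable on the closed square. Examples are all Frank and Plackett copulas, the Ali--Mikhail--Haq copulas with $|\theta|<1$, and finite mixtures of these; see \citet{Nelsen06} for definitions. The Frank and Plackett families each reach every value of Kendall's tau in $(-1,1)$.

\subsection{Approximating the rank likelihood}

Split the integral \eqref{eq:integral} according to the numbers of coordinates of $u$ and of $v$ in each cell. There are at most $(n+1)^{2k-2}$ pieces. After substitution of the maps $\phi_r$, each piece is the integral of a log-concave function over a convex polytope. The algorithm estimates these integrals and adds them up. To draw a ranking, it picks a piece with probability proportional to its estimate, draws the latent grades from that piece, and then draws the user's missing grades from $c(u_i,\cdot)$.

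\begin{theorem}
\label{thm:fpras}
Let $c$ be a $k$-regular copula density. There are randomized algorithms that, given $n$, any $(s^*,\mathcal{M}^*)$ with $1\le m\le n$, and $\eps,\delta\in(0,1)$, return
\begin{compactenum}[(i)]
\item a number that, with probability at least $1-\delta$, approximates $\prob\{S\in\Comp\}$ with relative error at most $\eps$;
\item a random ranking whose distribution is within total variation distance $\eps$ of the conditional distribution of $S$ given $S\in\Comp$.
\end{compactenum}
The number of operations is at most $(n+1)^{2k-2}$ times a universal polynomial in $n$, $k$, $1/\eps$ and $\log(1/\delta)$.
\end{theorem}

With $m=n$, we obtain a fully polynomial randomized approximation scheme for the rank likelihood of each copula in Lemma~\ref{lem:regular}. For the \FGM\ family there is a single piece, and the bound does not depend on $\theta$. Volume algorithms only require approximate membership tests, so the running time is also polynomial in bit operations when $c$ can be evaluated in time polynomial in the number of digits requested. We have not tried to minimize the degree of the polynomial.

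\subsection{Approximating the predictive distribution}

A prior can be replaced by one with polynomially many atoms. In the next result, evaluating the prior probability of an interval or a box counts as one operation.

\begin{corollary}
\label{cor:prior}
Let $(c_\theta:\theta\in\Theta)$ be either
\begin{compactenum}[(i)]
\item the \FGM\ family, with $\Theta=[-1,1]$; or
\item a family of $k$-regular densities, indexed by a compact box $\Theta$ in a Euclidean space, such that $|\log c_\theta-\log c_{\theta'}|\le K'\|\theta-\theta'\|$ on $(0,1)^2$, where $k$ and $K'$ are constants.
\end{compactenum}
Then, for every prior $\Pi$ and every $(s^*,\mathcal{M}^*)$, any predictive probability $p(s)$ can be approximated with relative error $\eps$ and failure probability $\delta$, and $p$ can be sampled within total variation distance $\eps$, in a number of operations polynomial in $n$, $1/\eps$ and $\log(1/\delta)$.
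\end{corollary}

Case (i) includes Jeffreys' prior and all Beta priors. Case (ii) includes the Frank, Plackett and Ali--Mikhail--Haq families on compact subintervals of the interiors of their parameter sets.

\section{Limits of approximation}
\label{S:sharp}

If $1/2\le c\le3/2$, then by \eqref{eq:expectation} the trivial estimate $1/n!$ is within a factor $2^n$ of $\prob(S=s)$. With slightly less smoothness than in Lemma~\ref{lem:regular}(ii), little more can be guaranteed.

\begin{theorem}
\label{thm:sharp}
For every $\alpha\in(1,2)$, there is a copula density $c$ with the following properties.
\begin{compactenum}[(i)]
\item We have $1/2\le c\le3/2$, and the gradients of $c$ and $\log c$ are H\"older continuous on $[0,1]^2$ with exponent $\alpha-1$. The density can be evaluated in time polynomial in the length of the argument and the number of digits requested.
\item For every $\eps>0$, it is NP-hard to approximate $\prob(S=s)$, given $s\in\Sgrp_n$, within a factor $\exp(n^{1-\eps})$.
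\end{compactenum}
\end{theorem}

Unless $\mathrm{NP}=\mathrm{RP}$, smoothness of order two is thus the exact threshold, on the H\"older scale, for efficient approximation of the rank likelihood of all positive densities. The density in the theorem has small, rapid oscillations. Groups of latent grades can move by half a period at almost no cost in probability, and so they act as binary variables whose interactions are prescribed by $s$.

Three questions are not settled here. Theorem~\ref{thm:hard} leaves open the exact complexity of $\prob_\theta(S=s)$ when $\theta$ is fixed and the ranking is complete. Theorem~\ref{thm:fpras} does not cover unbounded densities, such as those of Student copulas. Lastly, Corollary~\ref{cor:prior} evaluates and samples the predictive distribution but does not locate its mode.

\appendix

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Let $B=\{i_1<\cdots<i_k\}$. Integrating successively over $u_1,\ldots,u_n$ gives
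\[
  \expec\Bigl(\prod_{i\in B}U_i\Bigr)
  =n!\prod_{i=1}^n\frac{1}{i+|B\cap\{1,\ldots,i\}|}
  =\frac{w(B)}{(n+1)_k},
\]
because the denominators run through $1,\ldots,n+k$ and omit exactly the values $i_l+l-1$. Hence $D(A)=\expec\{\prod_{i\in A}(2U_i-1)\}$. Expanding the product in \eqref{eq:expectation} yields \eqref{eq:cj}.

For $A=\{i_1<\cdots<i_j\}$, let $e_k(l)$ be the sum of $w(B)$ over the subsets $B$ of $\{i_1,\ldots,i_l\}$ of size $k$. Then $e_0(l)=1$, and for $k\ge1$ we have $e_k(0)=0$ and
\[
  e_k(l)=e_k(l-1)+(i_l+k-1)\,e_{k-1}(l-1).
\]
Each of the $2^n$ numbers $D(A)$ is thus obtained in $O(n^2)$ operations.

Finally, if $|A|=j$, then
\[
  (n+1)_j\,D(A)=\sum_{B\subset A}(-1)^{j-|B|}\,2^{|B|}\,w(B)\,(n+|B|+1)_{j-|B|}.
\]
All terms are integers, and those with $B\ne A$ are divisible by $n+j$. Therefore $(n+1)_jD(A)\equiv2^jw(A)$ modulo $n+j$, which gives \eqref{eq:congruence}.
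\end{proof}

The proof of Theorem~\ref{thm:hard} uses an extension of $W_j$. A \emph{signed ranking} is a finite set $\Omega$ with two linear orders $<_1$ and $<_2$ and a sign $\chi(a)\in\{-1,1\}$ for each $a\in\Omega$. Its \emph{mass} is $\sum_a\chi(a)$. The \emph{position} of $a$ in order $\ell\in\{1,2\}$ is
\[
  x_\ell(a)=\1\{\chi(a)=1\}+\sum_{b<_\ell a}\chi(b).
\]
A \emph{selection} is a map $\nu:\Omega\to\{0,1,2,\ldots\}$ such that $\sum_a\nu(a)=j$ and such that $\nu(a)\le1$ whenever $\chi(a)=1$. Write $t_\ell(a)=\sum_{b<_\ell a}\nu(b)$. For a pair $y=(y_1,y_2)$ of integer-valued functions on $\Omega$, put
\begin{equation}
\label{eq:W}
  W_j(\Omega;y)=\sum_{\nu}\prod_{a\in\Omega}\chi(a)^{\nu(a)}
  \bigl(y_1(a)+t_1(a)\bigr)_{\nu(a)}\bigl(y_2(a)+t_2(a)\bigr)_{\nu(a)},
\end{equation}
the sum being over all selections. Let $W_j(\Omega)=W_j(\Omega;x)$. If all signs are positive, then the two orders define a permutation $s$, and $W_j(\Omega)=W_j(s)$. The first lemma shows that negative elements can be simulated modulo a prime, and the second that they allow arbitrary positions to be prescribed.

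\begin{lemma}
\label{lem:blocks}
Let $\Omega$ be a signed ranking and let $p>3j$ be a prime. Replace each negative element by a block of $p-1$ elements that are consecutive, and ordered alike, in both orders. Let $s\in\Sgrp_n$ be the permutation defined by the resulting orders. Then, modulo $p$, the number $n$ is congruent to the mass of $\Omega$, and $W_j(s)\equiv W_j(\Omega)$.
\end{lemma}

\begin{proof}
View a positive element as a block of length one. The block of $a$ then has length $N_a\equiv\chi(a)$, which proves the first claim. It is preceded in order $\ell$ by $n_\ell(a)\equiv\sum_{b<_\ell a}\chi(b)$ elements. For integers $X,Y$ and $N\ge0$, put
\[
  F_k(N;X,Y)=\sum_{1\le i_1<\cdots<i_k\le N}\ \prod_{l=1}^k(X+i_l+l-1)(Y+i_l+l-1).
\]
Grouping the sets $A$ in the definition of $W_j(s)$ by the numbers $\nu(a)$ of elements they take from the blocks, we get
\begin{equation}
\label{eq:grouped}
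  W_j(s)=\sum_\nu\prod_{a\in\Omega}F_{\nu(a)}\bigl(N_a;\,n_1(a)+t_1(a),\,n_2(a)+t_2(a)\bigr).
\end{equation}

Fix $X$ and $Y$ and omit them from the notation. We have $F_0=1$, and for $k\ge1$ we have $F_k(0)=0$ and
\[
  F_k(N)-F_k(N-1)=(X+N+k-1)(Y+N+k-1)\,F_{k-1}(N-1).
\]
By induction, $F_k$ is a polynomial in $N$ of degree at most $3k$, and the recursion is an identity between polynomials. Setting $N=0$ in it gives $F_k(-1)=(-1)^k(X)_k(Y)_k$.

The polynomial $F_k$ takes integer values at $N=0,1,2,\ldots$, so it is an integer combination of the polynomials $\binom{N}{r}$ with $r\le3k$. For $r<p$ we have $\binom{p-1}{r}\equiv(-1)^r=\binom{-1}{r}$. Hence $F_k(p-1)\equiv(-1)^k(X)_k(Y)_k$ for $k\le j$. Also $F_1(1)=(X+1)(Y+1)$. Each factor in \eqref{eq:grouped} is therefore congruent to the corresponding factor in \eqref{eq:W} with $y=x$.
\end{proof}

\begin{lemma}
\label{lem:fillers}
Let $\Omega_0$ be a signed ranking and let $y_1,y_2:\Omega_0\to\{0,\ldots,p-1\}$. In time polynomial in $|\Omega_0|$ and $p$, one can construct a signed ranking $\Omega$ of the same mass such that $W_j(\Omega)=W_j(\Omega_0;y)$.
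\end{lemma}

\begin{proof}
For $\ell=1,2$, go through $\Omega_0$ in order $\ell$. Just before each element $a$, insert into that order as many new positive or negative elements as are needed to make the position of $a$ equal to $y_\ell(a)$. At the end of the order, append further new elements so that the signs of all new elements in it add up to zero. Call these new elements the fillers of type $\ell$. Their number is $O(p\,|\Omega_0|)$.

The fillers of type $\ell$ must still be placed in the other order, $\ell'=3-\ell$. Put them before everything else, with alternating signs $-,+,-,+,\ldots$ Their signs add up to zero, so the positions of all later elements are unchanged. In the resulting signed ranking $\Omega$, we thus have $x=y$ on $\Omega_0$, and every filler $a$ of type $\ell$ has $x_{\ell'}(a)=0$.

Suppose that a selection $\nu$ is positive at some filler of type $\ell$, and let $a$ be the first such filler in order $\ell'$. Then $t_{\ell'}(a)=0$, and the term of $\nu$ in $W_j(\Omega)$ contains the factor $(0)_{\nu(a)}=0$. Only the selections supported on $\Omega_0$ remain, and their terms add up to $W_j(\Omega_0;y)$.
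\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(i) Counting the perfect matchings of a bipartite graph is \#P-hard \citep{Valiant79}. Take such a graph, with edge set $E$ and with vertices $1,\ldots,q$ on each of its sides $\ell=1,2$. Let $\mu\le q!$ be its number of perfect matchings. By adding an isolated edge if necessary, we may assume that $q$ is even. Put $j=2q^2+q$, an even number.

Let $\Omega_0$ consist of the following elements:
\begin{compactitem}
\item the edges of the graph, with sign $+1$;
\item the $2q^2$ \emph{markers} $(\ell,g,r)$, with $\ell\in\{1,2\}$, $g\in\{1,\ldots,q\}$ and $r\in\{0,\ldots,q\}\setminus\{g\}$, with sign $+1$;
\item $j+|E|+2q^2$ further elements, with sign $-1$.
\end{compactitem}
The mass of $\Omega_0$ is $-j$. Order $\ell$ lists, for $g=1,\ldots,q$ in turn, first the edges at vertex $g$ of side $\ell$ and then the markers $(\ell,g,\cdot)$. All remaining elements follow in any order.

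We prescribe positions depending on an integer $Z$. An edge has $y_1=y_2=Z$, and a negative element has $y_1=y_2=0$. A marker $a=(\ell,g,r)$ has
\[
  y_\ell(a)=-r-|\{\text{markers } b : b<_\ell a\}|,\qquad y_{3-\ell}(a)=Z^3.
\]
Then $Q(Z)=W_j(\Omega_0;y)$ is a polynomial in $Z$ with integer coefficients.

A selection with $m_1$ markers and $m_2$ edges contributes a term of degree at most
\[
  3m_1+2m_2=m_1+2(m_1+m_2)\le2q^2+2j=6q^2+2q=:d.
\]
Equality requires the selection to consist of all markers and a set $E'$ of $q$ edges. For such a selection, let $e_\ell(g)\in\{0,\ldots,q\}$ be the number of edges of $E'$ at the vertices $1,\ldots,g$ of side $\ell$. The marker $a=(\ell,g,r)$ has $y_\ell(a)+t_\ell(a)=e_\ell(g)-r$, and all other factors in \eqref{eq:W} are monic in $Z$. The contribution to the coefficient of $Z^d$ is therefore
\[
  \prod_{\ell=1}^2\prod_{g=1}^q\ \prod_{r\in\{0,\ldots,q\}\setminus\{g\}}\{e_\ell(g)-r\}.
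\]
This vanishes unless $e_\ell(g)=g$ for all $\ell$ and $g$, that is, unless $E'$ is a perfect matching. Hence the coefficient of $Z^d$ in $Q$ equals
\begin{equation}
\label{eq:leading}
  \mu\prod_{g=1}^q\{g!\,(q-g)!\}^2.
\end{equation}

Let $p>3j$ be a prime, so that $p>d$. For $Z=0,\ldots,d$, reduce $y$ modulo $p$ and apply first Lemma~\ref{lem:fillers} and then Lemma~\ref{lem:blocks}. In time polynomial in $p$ and $q$, we obtain $s\in\Sgrp_n$ such that $n>j$, $p$ divides $n+j$, and $W_j(s)\equiv Q(Z)$ modulo $p$. By \eqref{eq:congruence}, the number $c_j(s)$ determines $Q(Z)$ modulo $p$. Interpolation over the field with $p$ elements gives \eqref{eq:leading} modulo $p$, and hence $\mu$ modulo $p$, since $p>q$.

The first $q$ primes above $3j$ are bounded by a polynomial in $q$, and their product exceeds $q!$. The Chinese remainder theorem thus recovers $\mu$. This proves the first assertion. The second follows by interpolation at $n$ rational values of $\theta$.

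(ii) Let $s\in\Sgrp_m$ with $m\ge2$. We show how to find $c_j(s)$ for even $j$. For integers $N,N'\ge0$, take $n=N+m+N'$, $\mathcal{M}^*=\{N+1,\ldots,N+m\}$ and $s^*=s$. In \eqref{eq:integral}, integrate out the first $N$ and the last $N'$ coordinates of $u$, and relabel the others as $u_1,\ldots,u_m$. We get
\begin{equation}
\label{eq:moments}
  \prob_\Pi\{S\in\Comp\}
  =\frac{n!}{N!\,N'!}\int_{\Ord_2}u_1^N(1-u_m)^{N'}\,G(u_1,u_m)\,\diff u_1\,\diff u_m.
\end{equation}
Here $G=\sum_{j=0}^m\mu_jG_j$, with $\mu_j=\int\theta^j\,\Pi(\diff\theta)$, and $G_j(u_1,u_m)$ is the integral of
\[
  \sum_{|A|=j}\ \prod_{l\in A}(2u_l-1)(2v_{s(l)}-1)
\]
over $v\in\Ord_m$ and over $u_2<\cdots<u_{m-1}$ between $u_1$ and $u_m$. The function $G$ does not depend on $N$ or $N'$. Each integration over a variable $2u_l-1$ runs between two other such variables, so it preserves homogeneity and raises the degree by one. Hence $G_j$ is a homogeneous polynomial of degree $m-2+j$ in $(2u_1-1,2u_m-1)$, with rational coefficients. Furthermore, $c_j(s)=m!\int_{\Ord_2}G_j$.

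The polynomial $G$ has degree at most $2m-2$. The probabilities \eqref{eq:moments} with $N+N'\le2m-2$ give its inner products in $L^2(\Ord_2)$ with a basis of the polynomials of degree at most $2m-2$. The Gram matrix of that basis is invertible, has order $O(m^2)$, and has rational entries of polynomial length. We can therefore compute $G$ in polynomial time and read off its homogeneous parts $\mu_jG_j$. For even $j$ we have $\mu_j>0$, and we obtain $c_j(s)$. By (i), computing $\prob_\Pi\{S\in\Comp\}$ is \#P-hard.

Finally, for any $s'\in\Comp$, we have $\prob_\Pi\{S\in\Comp\}=\prob_\Pi(S=s')/p(s')$, all three numbers being positive. The numerator is itself a predictive probability, namely the one for an incomplete ranking of a single object. So two predictive probabilities determine $\prob_\Pi\{S\in\Comp\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logconcave}]
Write $x=\sin a$, $y=\sin b$ and $c=1+\theta xy>0$. We use the identity
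\begin{equation}
\label{eq:identity}
  c^2=(1-x^2)(1-\theta^2y^2)+(x+\theta y)^2.
\end{equation}
Differentiation gives
\[
  -c^2\,\frac{\partial^2\log h_\theta}{\partial a^2}
  =\frac{c^2}{1-x^2}+\theta xy+\theta^2y^2
  =c+\frac{(x+\theta y)^2}{1-x^2}\ge c,
\]
and by symmetry the same lower bound holds for the derivative in $b$. Moreover,
\[
  c^2\,\Bigl|\frac{\partial^2\log h_\theta}{\partial a\,\partial b}\Bigr|
  =|\theta|\cos a\cos b\le\{(1-x^2)(1-\theta^2y^2)\}^{1/2}\le c,
\]
again by \eqref{eq:identity}. The Hessian matrix of $-\log h_\theta$ is diagonally dominant with a positive diagonal, and hence positive semidefinite.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(i) For $k=1$, the function \eqref{eq:h} is $h_\theta$. Apply Lemma~\ref{lem:logconcave} and the bounds $1-|2u-1|\le c_\theta(u,v)\le2$.

(ii) Put $\lambda=\log c$. Differentiating $\int_0^1c(u,v)\,\diff v=1$ gives $\int_0^1c\,\partial_u\lambda\,\diff v=0$. For each $u$, the function $\partial_u\lambda(u,\cdot)$ therefore has a zero, and so $|\partial_u\lambda|\le K$. Likewise $|\partial_v\lambda|\le K$. Since $c(u,\cdot)$ takes the value one, it follows that $|\lambda|\le K\le k$. This gives the required bounds on $c$.

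Let $(\xi,\zeta)$ be a unit vector and put $z(t)=(\phi_r(a+t\xi),\phi_{r'}(b+t\zeta))$. Then $\|z'\|\le1/(2k)$ and $|z_1''|+|z_2''|\le1/(2k)$. The derivative of $\lambda(z(t))$ is $\nabla\lambda(z(t))\cdot z'(t)$, which is Lipschitz with constant
\[
  \frac{K}{4k^2}+\frac{K}{2k}\le\frac34.
\]
The second derivative of $\log\cos(a+t\xi)+\log\cos(b+t\zeta)$ is at most $-1$. Along every line, $\log h_{r,r'}$ thus has a decreasing derivative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpras}]
We use the following result of \citet{DFK91}; see also \citet{LS93}. Let a convex body be given by a membership test, together with a ball inside it and a ball containing it. Then one can estimate its volume with relative error $\eps$ and failure probability $\delta$, and draw a point within total variation distance $\eps$ of the uniform distribution on it. The number of tests and operations is polynomial in the dimension, the ratio of the two radii, $1/\eps$ and $\log(1/\delta)$.

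\emph{Decomposition.} Put $d=n+m$. Up to a null set, partition $\Ord_n\times\Ord_m$ according to the cells $r_1\le\cdots\le r_n$ of the coordinates of $u$ and the cells $r_1'\le\cdots\le r_m'$ of those of $v$. A piece is determined by the numbers of coordinates of $u$ and of $v$ in the first $k-1$ cells, so there are at most $(n+1)^{2k-2}$ pieces.

On a given piece, substitute $u_i=\phi_{r_i}(a_i)$ and $v_l=\phi_{r_l'}(b_l)$. The piece becomes the convex set $P$ of all $z=(a,b)\in I^d$ such that $a_i<a_{i+1}$ whenever $r_i=r_{i+1}$, and $b_l<b_{l+1}$ whenever $r_l'=r_{l+1}'$. Its contribution to \eqref{eq:integral} is $n!\,(2k)^{-d}\int_Pf$, where
\[
  f(a,b)=\prod_{l=1}^m h_{r_{i_l},\,r'_{s^*(l)}}\bigl(a_{i_l},b_{s^*(l)}\bigr)\prod_{i\notin\mathcal{M}^*}\cos a_i.
\]
By regularity, $\psi=kn-\log f$ is convex and nonnegative on $P$.

The cube defined by $|a_i-i/(2n)|\le1/(8n)$ and $|b_l-l/(2n)|\le1/(8n)$ lies in $P$. On it, all coordinates belong to $(0,5/8]$, so all cosines exceed $1/2$ and $u_i(1-u_i)\ge1/(10k)$. Hence $f\ge\{e^{-k}/(40k)\}^n\ge e^{-5kn}$ and $\psi\le6kn$ on the cube. In particular,
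\begin{equation}
\label{eq:J}
  J:=\int_Pe^{-\psi}\ge e^{-6kn}(4n)^{-d}.
\end{equation}

\emph{Reduction to a volume.} We apply a standard lifting of log-concave functions to convex bodies; compare \citet*{AKM04}. For $\eta\in(0,1/4)$, put $\Lambda=6kn+d\log(4\pi n)+\log(1/\eta)$ and $q=\lceil\Lambda^2/\eta\rceil$. The set
\[
  \mathcal{K}=\{(z,t)\in P\times\reals^q : 0\le t_i\le1-\psi(z)/q,\ i=1,\ldots,q\}
\]
is convex. It contains a known cube of side $1/(4n)$ and lies in $[-2,2]^{d+q}$, and a membership test requires one evaluation of $f$.

The section of $\mathcal{K}$ at $z$ has volume $\{1-\psi(z)/q\}_+^q\le e^{-\psi(z)}$. Where $\psi\le\Lambda$, we have $\psi/q\le1/2$, and this volume is at least $e^{-\psi-\psi^2/q}\ge(1-\eta)e^{-\psi}$. By \eqref{eq:J}, the integral of $e^{-\psi}$ over $\{\psi>\Lambda\}$ is at most $\pi^de^{-\Lambda}\le\eta J$. Consequently,
\[
  (1-2\eta)J\le\operatorname{vol}(\mathcal{K})\le J,
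\]
and the $z$-coordinate of a uniform point of $\mathcal{K}$ is within total variation distance $2\eta$ of the distribution on $P$ with density proportional to $f$.

\emph{Conclusion.} Take $\eta$ to be a small constant multiple of $\eps$. Estimate the volume for every piece with relative error $\eta$ and failure probability $\min(\delta,\eta)(n+1)^{2-2k}$. The sum of the estimates, multiplied by $n!\,(2k)^{-d}e^{kn}$, proves (i).

For (ii), choose a piece with probability proportional to its estimate, draw an almost uniform point of the corresponding set $\mathcal{K}$, and map its $z$-coordinate back to $(u,v)$. Up to $O(\eta)$ in total variation, the result has density proportional to the integrand of \eqref{eq:integral}. That is the conditional density, given $S\in\Comp$, of the expert's ordered grades and of the user's ordered grades on $\mathcal{M}^*$. The user's other grades are conditionally independent with densities $c(u_i,\cdot)\le e^k$. Draw each of them by rejection from the uniform distribution, stopping after $\lceil e^k\log(n/\eta)\rceil$ trials. This adds at most $\eta$ to the error, and it respects the bound on the cost because $e^{k-1}\le(n+1)^{2k-2}$. Return the ranks of the user's $n$ grades.
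\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prior}]
Let $\eta$ be a small constant multiple of $\eps$. We partition $\Theta$ into polynomially many boxes such that, for every $s\in\Sgrp_n$, the function $\log\prob_\theta(S=s)$ varies by at most $\eta$ on each box. In case (ii), boxes of diameter $\eta/(nK')$ will do, by \eqref{eq:expectation}.

In case (i), write $\theta=\tanh\tau$ for $|\theta|<1$. Then
\[
  \Bigl|\frac{\partial\log c_\theta(u,v)}{\partial\tau}\Bigr|\le\frac{1-\theta^2}{1-|\theta|}\le2.
\]
Let $\theta_0=1-\eta e^{-n}/(n\cdot n!)$. Cut $[-\theta_0,\theta_0]$ into intervals of length at most $\eta/(2n)$ in the variable $\tau$. Their number is polynomial, as $\tanh^{-1}\theta_0=O\{n\log(n+1)+\log(1/\eta)\}$. Two end intervals remain. On each of them, $\prob_\theta(S=s)$ varies by at most $n(1-\theta_0)=\eta e^{-n}/n!$, because the total variation distance between samples of size $n$ from $c_\theta$ and $c_{\theta'}$ is at most $n|\theta-\theta'|$. On the other hand, \eqref{eq:expectation} and Jensen's inequality give, for all $\theta$,
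\[
  n!\,\prob_\theta(S=s)\ge\exp\Bigl\{n\int_0^1\log(1-|2u-1|)\,\diff u\Bigr\}=e^{-n}.
\]
So the end intervals have the required property as well.

Move the prior mass of each box to one point of the box. Every probability $\prob_\Pi(S=s)$ changes by a factor between $e^{-\eta}$ and $e^\eta$, and every $p(s)$ by a factor between $e^{-2\eta}$ and $e^{2\eta}$. Apply Theorem~\ref{thm:fpras}(i) at each atom, with the failure probability divided by the number of calls, to estimate the numerator and the denominator of \eqref{eq:pred}. To sample, choose an atom $\theta$ with probability proportional to its mass times the estimate of $\prob_\theta\{S\in\Comp\}$, and apply Theorem~\ref{thm:fpras}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{The density.} By increasing $\alpha$, we may assume that it is rational. Fix an integer $B$ with $B(\alpha-1)\ge7$ and $B(2-\alpha)\ge14$. Let $g(x)=\sin^3(2\pi x)$ and $\gamma=\int_0^1|g|$. For $k\ge2$, put $T_k=2^{2^k}$ and $H_k=T_k^B$, and define
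\[
  f_k(u)=g(H_ku)\,\1(1/T_k\le u\le2/T_k),
  \qquad
  c(u,v)=1+\sum_{k\ge2}H_k^{-\alpha}f_k(u)f_k(v).
\]
The terms of the series are supported on the disjoint squares $\Sigma_k=[1/T_k,2/T_k]^2\subset[0,1/8]^2$, and $\int_0^1f_k=0$. Thus $c$ is a copula density with values in $[1/2,3/2]$.

Since $g$, $g'$ and $g''$ vanish at the integers, $f_k$ is twice continuously differentiable. The gradient of the $k$th term is $O(H_k^{1-\alpha})$ and has Lipschitz constant $O(H_k^{2-\alpha})$. It is therefore H\"older continuous with exponent $\alpha-1$, uniformly in $k$. The series of gradients converges uniformly, and at most one of its terms is nonzero at any point. Hence $\nabla c$ is H\"older continuous with exponent $\alpha-1$, and so is $\nabla\log c$. To evaluate $c$, one may drop the terms for which $H_k^{-\alpha}$ is below the requested accuracy. This proves (i).

\emph{The ranking.} For a matrix $A$ with entries in $\{-1,0,1\}$, let $\opt(A)$ be the maximum of $x^\top Ay$ over vectors $x$ and $y$ with entries $\pm1$. If $A$ is an oriented edge--vertex incidence matrix of a graph, then $\opt(A)$ is twice the size of a maximum cut; compare \citet{AN06}. Computing $\opt(A)$ is therefore NP-hard \citep*{GJS76}. After padding with zeros, which at most squares the order of a large matrix, we may assume that $A$ is $T\times T$, where $T=T_k$ exceeds any given constant. Note that $0\le\opt(A)\le T^2$.

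Fix an integer $\beta\ge4$ such that $\eps(2\beta+2B-1)>\alpha B+3$. Write $H=H_k$ and $f=f_k$, and put
\[
  M=T^\beta,\qquad R=MH/T,\qquad n=TR^2,\qquad \eta=T^{-3},\qquad \kappa=\gamma^2H^{-\alpha}(R/T)^2.
\]
Then $n=T^{2\beta+2B-1}$ and $\kappa=\gamma^2nT^{-\alpha B-3}$, so that $n^{1-\eps}=o(\kappa)$ as $T\to\infty$. Also $\kappa\ge\gamma^2T$.

Call the ranks $R^2+1,\ldots,2R^2$ the \emph{core}; these are the $i$ with $1/T<i/n\le2/T$. Divide the core into $R$ consecutive \emph{strips} of $R$ ranks. Group the strips into consecutive \emph{periods} of $M$ strips, and the periods into $T$ consecutive \emph{windows} of $H/T^2$ periods. On the scale $i/n$, a strip has length $1/(MH)$, a period $1/H$, and a window $T^{-2}$. For a strip $r$, let $a(r)$ be its window, and let $\sigma_r$ be $1$ in the first half of a period and $-1$ in the second half. The numbers
\[
  1+\sigma_r\sigma_{r'}A_{a(r),a(r')}\in\{0,1,2\},\qquad r,r'=1,\ldots,R,
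\]
have all row and column sums equal to $R$. We can thus construct, in polynomial time, a ranking $s\in\Sgrp_n$ that sends exactly this many ranks of strip $r$ into strip $r'$. Let $s$ map the ranks outside the core onto themselves in decreasing order. As there are at least $15n/16$ of them, $\max\{i,s(i)\}\ge3n/8$ for $i$ outside the core.

We will show that, uniformly in $A$,
\begin{equation}
\label{eq:goal}
  \log\{n!\,\prob(S=s)\}=\kappa\,\{\opt(A)+O(1/T)\}.
\end{equation}
An approximation of $\prob(S=s)$ within a factor $\exp(n^{1-\eps})$ then determines $\opt(A)$ by rounding, which proves (ii).

For $u,v\in\Ord_n$, put
\[
  F(u,v)=\sum_{i=1}^n\log c(u_i,v_{s(i)}),
  \qquad
  \Delta(u,v)=\max_i\max(|u_i-i/n|,|v_i-i/n|).
\]
We have $|F|\le n$ and, by \eqref{eq:expectation}, $n!\,\prob(S=s)=\expec\{e^{F(U,V)}\}$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart90}, applied to both samples, gives
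\begin{equation}
\label{eq:DKW}
  \prob\{\Delta(U,V)\ge t\}\le4\exp(-2nt^2),\qquad t>0.
\end{equation}
Call $(u,v)$ \emph{tame} if $\Delta(u,v)<1/(2T)$ and if
\begin{equation}
\label{eq:tame}
  |u_i-u_{i'}-(i-i')/n|\le\eta/H\qquad\text{whenever }|i-i'|\le n/H,
\end{equation}
and likewise for $v$.

\emph{Tame pairs.} If $\Delta<1/(2T)$, then the points $(u_i,v_{s(i)})$ with $i$ outside the core lie in none of the squares $\Sigma_l$, and those with $i$ in the core can only lie in $\Sigma_k$. Let $(u,v)$ be tame, and let $\bar u_r$ and $\bar v_r$ be the coordinates of $u$ and $v$ at the last rank of strip $r$. For $i$ in that strip, $|u_i-\bar u_r|\le2\eta/H$, and so $f(u_i)=f(\bar u_r)+O(\eta)$; the same holds for $v$. Put
\[
  z_a(u)=\frac{T}{R}\sum_{r:\,a(r)=a}\sigma_rf(\bar u_r),\qquad a=1,\ldots,T.
\]
As $\log(1+x)=x+O(x^2)$ and $H^{-\alpha}\le\eta$, the construction of $s$ gives
\[
  H^\alpha F(u,v)=\sum_rf(\bar u_r)\sum_{r'}f(\bar v_{r'})+(R/T)^2\,z(u)^\top Az(v)+O(\eta R^2).
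\]

Within a period, the $M$ numbers $H\bar u_r$ differ by at most $\eta$ from an arithmetic progression with step $1/M$. The averages of $g(H\bar u_r)$ and $|g(H\bar u_r)|$ over the period are therefore $O(\eta)$ and $\gamma+O(\eta)$, respectively. The second estimate gives $|z_a(u)|\le\gamma+O(\eta)$. Since $u$ is increasing, in all but at most two periods the $\bar u_r$ are either all inside or all outside $[1/T,2/T]$. The first estimate thus gives $\sum_rf(\bar u_r)=O(\eta R+M)=O(\eta R)$. As $\eta R^2=(R/T)^2/T$, we obtain
\begin{equation}
\label{eq:Ftame}
  F(u,v)=\kappa\,\{\gamma^{-2}z(u)^\top Az(v)+O(1/T)\}\le\kappa\,\{\opt(A)+O(1/T)\}.
\end{equation}
The inequality holds because a bilinear form attains its maximum over a product of cubes at a vertex.

\emph{Upper bound.} We show that pairs that are not tame contribute $o(1)$ to $\expec(e^F)$. Suppose first that $\Delta\ge1/(2T)$, and let $l\le k$ be the smallest index with $\Delta\ge1/(2T_l)$. No point lies in a square $\Sigma_{l'}$ with $l'<l$. Indeed, such a point would force $\Delta\ge1/(2T_{l'})$, because ranks in the core satisfy $i/n\le2/T_{l'}^2\le1/(2T_{l'})$, and the other ranks satisfy $\max\{i,s(i)\}/n\ge3/8$. Hence $F\le nH_l^{-\alpha}\le n/(4T_l^2)$. By \eqref{eq:DKW}, these pairs contribute at most
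\[
  \sum_{l=2}^k4\exp\{-n/(4T_l^2)\}\le4k\exp\{-n/(4T^2)\}=o(1).
\]

Suppose next that $\Delta<1/(2T)$ but \eqref{eq:tame} fails for $u$ or $v$. Then $F\le nH^{-\alpha}\le n\eta^2/(16H)$, because $H^{\alpha-1}\ge T^7$. For $i>i'$, the difference $U_i-U_{i'}$ is distributed as $U_{i-i'}$. Each one-sided violation of \eqref{eq:tame} thus has at most the probability that a binomial variable, with mean at most $2n/H$, deviates from its mean by $n\eta/H$ or more in a given direction. By Bernstein's inequality, this is at most $\exp\{-n\eta^2/(5H)\}$. Since $n\eta^2/H\ge HT$, these pairs contribute at most $4n^2\exp(-HT/8)=o(1)$. Together with \eqref{eq:Ftame}, this gives the upper bound in \eqref{eq:goal}.

\emph{Lower bound.} Let $x,y\in\{-1,1\}^T$ attain $\opt(A)$. Window $a$ corresponds to the interval $J_a=[1/T+(a-1)/T^2,\,1/T+a/T^2]$. Define a continuous function $\rho_x$ on $[0,1]$ as follows. It is zero outside the intervals $J_a$ with $x_a=-1$. On each such interval it equals $1/(2H)$, except within distance $\eta/T^2$ of the endpoints, where it falls linearly to zero. Then $|\rho_x'|\le\lambda:=T^5/(2H)\le\eta/4$, and $\Psi_x(t)=t+\rho_x(t)$ is an increasing bijection of $[0,1]$. Since $\int_0^1\rho_x'=0$, we have $\int_0^1\log\Psi_x'\ge-\lambda^2$. Define $\Psi_y$ in the same way, and let both maps act coordinatewise. A change of variables and Jensen's inequality give
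\begin{align}
\nonumber
  \log\expec\{e^{F(U,V)}\}
  &=\log\expec\Bigl\{e^{F(\Psi_xU,\Psi_yV)}\prod_{i=1}^n\Psi_x'(U_i)\,\Psi_y'(V_i)\Bigr\}\\
\label{eq:jensen}
  &\ge\expec\{F(\Psi_xU,\Psi_yV)\}-2n\lambda^2.
\end{align}
Here $n\lambda^2/\kappa=O(T^{13}H^{\alpha-2})=O(1/T)$.

By \eqref{eq:DKW}, the event $\Delta(U,V)\le\eta/(4H)$ fails with probability at most $4e^{-T/8}=o(1/n)$. On this event, $(u,v)=(\Psi_xU,\Psi_yV)$ is tame: we have $\Delta(u,v)\le1/H$, and the left-hand side of \eqref{eq:tame} is at most $\eta/(2H)+2\lambda/H\le\eta/H$.

Still on this event, consider a strip $r$ in window $a$ whose last rank $i$ has $i/n$ farther than $2\eta/T^2$ from the endpoints of $J_a$. This excludes a fraction $O(\eta)$ of the strips in the window. We have $Hi/n=H/T+r/M$, and $\bar u_r\in J_a$ equals $U_i$ if $x_a=1$ and $U_i+1/(2H)$ if $x_a=-1$. Since $g(t+1/2)=-g(t)$,
\[
  \sigma_rf(\bar u_r)=x_a\,\sigma_r\,g(r/M)+O(\eta)=x_a\,|g(r/M)|+O(\eta).
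\]
It follows that $z_a(u)=\gamma x_a+O(\eta)$, and similarly $z_a(v)=\gamma y_a+O(\eta)$. The equality in \eqref{eq:Ftame} now gives $F(u,v)=\kappa\{\opt(A)+O(1/T)\}$. As $|F|\le n$, the complementary event changes the expectation in \eqref{eq:jensen} by $o(1)$ only. This gives the lower bound in \eqref{eq:goal} and completes the proof.
\end{proof}

\end{document}
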